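\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\co}{\overline{\mathrm{co}}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A direct proof of the Filippov limit of stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of the theorem of Borkar and Shah that stochastic approximation iterates with a discontinuous drift and absolutely continuous laws track Filippov solutions. It uses only the definition of the Filippov map, and needs neither weak compactness nor the theory of stochastic recursive inclusions.
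\end{abstract}

\maketitle

\section{Introduction}

When the drift of a stochastic approximation algorithm is discontinuous, its long run behavior is described by a differential inclusion. The usual choice, that of Krasovskii, is sensitive to values that the drift takes on Lebesgue-null sets. Borkar and Shah showed (\cite{BS}, Theorem 3.1) that if the iterates and the noise have densities, the smaller inclusion of Filippov can be used instead. They deduce this from two earlier results: a structure theorem for the Filippov map \cite{Buckdahn}, and the limit theorem for stochastic recursive inclusions \cite{BHS}.

Here we prove their theorem without either result. The Filippov map is by definition an intersection of closed convex sets, one for each ball and each null set. We fix one of these sets \textit{before} passing to the limit. While the iterates are in the ball, their drift is in the set, because a random vector lies in the support of its law. Averages of the drift, and limits of such averages, then lie in the same set. Thus no property of the intersection ever has to be established. The only theorems used are the convergence of $L_2$-bounded martingales, the Arzel\`a--Ascoli theorem, and the a.e.\ differentiability of Lipschitz functions of one variable.

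Section 2 fixes the setting and discusses earlier arguments. The proof is in Section 3.1, and Section 3.2 contains complements that it does not use.

\section{Stochastic approximation: preliminaries}

Let $h:\R^d\to\R^d$ be measurable and locally bounded. We study the Robbins--Monro scheme
\begin{equation}
x(n+1)=x(n)+a(n)\big(h(x(n))+M(n+1)\big),\quad n\ge 0, \label{RM}
\end{equation}
with stepsizes $a(n)\ge0$ such that $\sum_n a(n)=\infty$ and $\sum_n a(n)^2<\infty$. Writing $\F_n:=\sigma(x(0),M(m),m\le n)$, we require of the noise that, for a constant $K$,
\begin{equation}
E[M(n+1)|\F_n]=0,\qquad E\left[\|M(n+1)\|^2|\F_n\right]\le K\left(1+\|x(n)\|^2\right). \label{noise}
\end{equation}
Put $t(n):=\sum_{m<n}a(m)$. Let $\bar x(\cdot)$ equal $x(n)$ at $t(n)$ and be linear between consecutive such times.

With $\N$ the family of Lebesgue-null subsets of $\R^d$ and $B(x,\delta)$ the open ball, the Filippov map \cite{Filippov} is
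\begin{equation}
F_h(x):=\bigcap_{\delta>0}\ \bigcap_{N\in\N}\co\big(h(B(x,\delta)\setminus N)\big). \label{Fmap}
\end{equation}
Allowing only $N=\emptyset$ gives the Krasovskii map $K_h$. A \textit{Filippov solution} is a locally absolutely continuous curve $y(\cdot)$ with $\dot y(t)\in F_h(y(t))$ for a.e.\ $t$. Let $\Sol$ be the set of Filippov solutions defined on all of $\R$. The iterates \textit{asymptotically track} Filippov solutions if
\begin{equation}
\lim_{s\to\infty}\ \inf_{y\in\Sol}\ \max_{|t|\le T}\|\bar x(s+t)-y(t)\|=0\quad\text{for every } T>0. \label{track}
\end{equation}
Let $m(n):=\min\{k:t(k)\ge t(n)+T\}$. Taking near-minimizers in \eqref{track}, with $s=t(n)$ and with $T+\sup_k a(k)$ in place of $T$, we get Filippov solutions $y^n(\cdot)$ such that
\begin{equation}
\lim_{n\to\infty}\ \max_{t\in[t(n),t(m(n))]}\|\bar x(t)-y^n(t)\|=0. \label{track2}
\end{equation}
This is the form used in \cite{BS}, up to evident misprints there in the definitions of $m(n)$ and $F_h$.

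One point needs care. In recalling the general theory, Theorem 2.2 of \cite{BS} adds the requirement $y^n(t(n))=x(n)$. That theory does not provide it. A similar requirement appeared in Section 4.1 of \cite{BHS}, and its authors, alerted by Schechtman, have corrected their definition to the one with a free initial point \cite{BHSnote}. Example 1 below shows that the requirement cannot be met in general, even under all the hypotheses of \cite{BS}. So \eqref{track} is the correct reading of the theorem, and it is what the proof in \cite{BS} yields.

That proof takes from Proposition 2 of \cite{Buckdahn} a function $\tilde h=h$ a.e.\ with $K_{\tilde h}=F_h$, identifies the iterations driven by $h$ and $\tilde h$, and applies \cite{BHS}. One can skip $\tilde h$ by quoting instead that $F_h$ is upper semicontinuous with nonempty compact convex values and that $h(x)\in F_h(x)$ a.e. The limit theorem is still needed then. Its standard proofs (\cite{BHS}; \cite{Borkar}, Chapter 5; \cite{MMM}, Theorem 3.2) extract a weak limit of the velocities, pass to convex combinations that converge a.e., and conclude by upper semicontinuity. None of these steps occurs below.

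The devices we do use have classical sources. Lemma \ref{support} is a probabilistic form of Filippov's observation that a single null set suffices in \eqref{Fmap}. Compare Lemma 2.3 of \cite{BDQ}, proved there by approximate continuity, and the extensions to abstract spaces in \cite{BZ}. Trapping difference quotients in a convex set is how Filippov treats limits of approximate solutions (\cite{Filippov}, Chapter 2). Absorbing a convergent noise series into the trajectory is standard, see, e.g., \cite{MMM}. Our contribution is to combine these so that they act directly on \eqref{Fmap}.

\section{Main results}

As in \cite{BS}, the iterates are taken to be stable:
\begin{equation}
\sup_n\|x(n)\|<\infty\quad\text{a.s.} \label{stable}
\end{equation}

\subsection{Filippov solution}

Our distributional hypothesis is the following.

\medskip
\noindent $(\dagger)$ For each $n$, $P(x(n)\in N)=0$ for all $N\in\N$.
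\medskip

\noindent It is implied by the hypothesis of \cite{BS} that each pair $(x(n),M(n+1))$ has a density. We need neither fourth moments of the noise nor linear growth of $h$.

\begin{theorem}\label{main}
Under \eqref{stable} and $(\dagger)$, the following holds a.s. Every sequence $s_k\to\infty$ has a subsequence along which $\bar x(s_k+\cdot)$ converges, uniformly on compact subsets of $\R$, to a Filippov solution. In particular, \eqref{track} and \eqref{track2} hold.
\end{theorem}

\begin{proof}
The hypothesis $(\dagger)$ enters only through the next lemma.

\begin{lemma}\label{support}
Almost surely, simultaneously for all $n$, all open $U\subset\R^d$ and all $N\in\N$,
\begin{equation}
x(n)\in U\ \Longrightarrow\ h(x(n))\in\overline{h(U\setminus N)}. \label{key}
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu_n$ be the law of $(x(n),h(x(n)))$. The complement of its support is a countable union of $\nu_n$-null balls, so a.s.\ the pair lies in the support for every $n$. For any $U$ and $N$, the open set $U\times\big(\R^d\setminus\overline{h(U\setminus N)}\big)$ has $\nu_n$-measure at most $P(x(n)\in N)=0$. It is therefore disjoint from the support.
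\end{proof}

\noindent\textit{Existence of a limit.} For each integer $R\ge1$, the partial sums of $\sum_n a(n)I\{\|x(n)\|\le R\}M(n+1)$ form a martingale. By \eqref{noise} its second moments are at most $K(1+R^2)\sum_n a(n)^2$, so it converges a.s. By \eqref{stable}, $\sum_n a(n)M(n+1)$ then converges a.s. Fix a sample point at which this series converges, the iterates are bounded, and \eqref{key} holds.

Let $r(n):=\sum_{m\ge n}a(m)M(m+1)$. Then $r(n)\to0$, and \eqref{RM} reads
$$x(n+1)+r(n+1)=x(n)+r(n)+a(n)h(x(n)).$$
Let $w(\cdot)$ interpolate linearly the values $x(n)+r(n)$ at the times $t(n)$, and let $\hat x(t):=x(n)$ for $t\in[t(n),t(n+1))$. The curve $w$ is bounded and has slope $h(\hat x(t))$, so it is Lipschitz with constant $L:=\sup_n\|h(x(n))\|<\infty$. For $t\in[t(n),t(n+1))$,
$$\|w(t)-\hat x(t)\|\le\|r(n)\|+La(n),\qquad \|w(t)-\bar x(t)\|\le\|r(n)\|+\|r(n+1)\|,$$
and both bounds vanish as $t\to\infty$. Given $s_k\to\infty$, the Arzel\`a--Ascoli theorem gives a subsequence along which $w(s_k+\cdot)$ converges uniformly on compacts to a Lipschitz curve $y:\R\to\R^d$. Along it, $\hat x(s_k+\cdot)$ and $\bar x(s_k+\cdot)$ converge to $y$ in the same sense.

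\medskip
\noindent\textit{Identification of the limit.} Let $t$ be a point at which $y$ is differentiable. Fix $\delta>0$ and $N\in\N$, and put
$$U:=B(y(t),\delta),\qquad C:=\co\big(h(U\setminus N)\big).$$
Take $\eta>0$ with $L\eta<\delta$. On $[t,t+\eta]$ the curve $y$ stays within $L\eta$ of $y(t)$. Hence for large $k$ we have $\hat x(s_k+s)\in U$ for all $s\in[t,t+\eta]$, and so $h(\hat x(s_k+s))\in C$ by \eqref{key}. Therefore
$$\frac{w(s_k+t+\eta)-w(s_k+t)}{\eta}=\frac1\eta\int_t^{t+\eta}h(\hat x(s_k+s))\,ds\ \in\ C,$$
the average being a finite convex combination of points of $C$. Let $k\to\infty$ and then $\eta\downarrow0$. As $C$ is closed, $\dot y(t)\in C$. Since $\delta$ and $N$ were arbitrary, $\dot y(t)\in F_h(y(t))$. This holds for a.e.\ $t$, so $y\in\Sol$.

Finally, a sequence $s_k\to\infty$ along which the infimum in \eqref{track} stayed bounded away from zero could have no such subsequence. This proves \eqref{track}.
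\end{proof}

\subsection{Limit sets and initial conditions}

The description of the limit set that accompanies tracking in \cite{BS} also needs no outside theory. We include the usual argument, which goes back to Bena\"{\i}m \cite{Benaim}; see also \cite{BHS}.

For a compact set $A$, let $\Sol_A$ consist of those $y\in\Sol$ with $y(\R)\subset A$. The set $A$ is \textit{invariant} if each of its points lies on some $y\in\Sol_A$. It is \textit{internally chain transitive} if, given $p,q\in A$ and $\epsilon,T>0$, there are $y_1,\dots,y_j\in\Sol_A$ and $\tau_1,\dots,\tau_j\ge T$ with
$$\|y_1(0)-p\|<\epsilon,\qquad \|y_i(\tau_i)-y_{i+1}(0)\|<\epsilon\ \ (i<j),\qquad \|y_j(\tau_j)-q\|<\epsilon.$$

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, a.s.\ the iterates converge to the set $\Lambda:=\bigcap_{s\ge0}\overline{\bar x([s,\infty))}$, which is nonempty, compact, connected, invariant and internally chain transitive.
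\end{corollary}

\begin{proof}
The sets $\overline{\bar x([s,\infty))}$ are nested, nonempty, compact and connected. This gives the convergence and the first three properties. Every limit $y$ in Theorem \ref{main} takes values in $\Lambda$, so \eqref{track} holds with $\Sol_\Lambda$ in place of $\Sol$. Choosing $s_k\to\infty$ with $\bar x(s_k)\to p\in\Lambda$ gives $y(0)=p$, which is invariance.

Given $p,q,\epsilon,T$, take $s_0$ such that for each $s\ge s_0$, the curve $\bar x(s+\cdot)$ is at distance less than $\epsilon/2$ from some member of $\Sol_\Lambda$ on $[0,2T]$. Take $s'\ge s_0$ and $s''\ge s'+T$ with $\|\bar x(s')-p\|<\epsilon/2$ and $\|\bar x(s'')-q\|<\epsilon/2$. Cut $[s',s'']$ into intervals of lengths $\tau_i\in[T,2T]$. The solutions attached to their left endpoints form the required chain.
\end{proof}

We now show why the initial point in \eqref{track2} has to be left free.

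\medskip
\noindent\textbf{Example 1:} Let $d=2$, write $x(n)=(u(n),v(n))$, and take
$$h(u,v):=(\sgn(v)-u,\,-v),\qquad a(n):=\frac1{n+1}.$$
Let $x(0),M(1),M(2),\dots$ be independent and uniform on $[-1,1]^2$. Then $x(n+1)$ is a convex combination of $x(n)$ and $(\sgn v(n),0)+M(n+1)$, so the iterates stay in $[-2,2]^2$. By independence, each $x(n)$ and each pair $(x(n),M(n+1))$ has a density. The noise is bounded and $h$ has linear growth. Thus all the hypotheses of \cite{BS} hold.

The sequence $nv(n)$ is a random walk with steps uniform on $[-1,1]$. Almost surely it is unbounded above and below, and nonzero for $n\ge1$. So $v(n)>0>v(n+1)$ for infinitely many $n$.

Every vector in $F_h(u,v)$ has second coordinate $-v$. Hence a Filippov solution started off the line $v=0$ never meets it, and off this line $F_h=\{h\}$. The solution with $y^n(t(n))=x(n)$ is therefore unique, and its first coordinate at time $t(n)+\tau$ is
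$$u(n)e^{-\tau}+\sgn(v(n))(1-e^{-\tau}).$$
Fix $T>0$ and let $n\to\infty$ through the sign changes above. Since $a(n)\to0$ and $u(n+1)-u(n)\to0$, the first coordinates of $y^n$ and $y^{n+1}$ at time $t(n)+T$ differ by $2(1-e^{-T})+o(1)$. For large $n$ this time lies in the windows of \eqref{track2} for both $n$ and $n+1$. So with the requirement $y^n(t(n))=x(n)$, the maximum in \eqref{track2} a.s.\ has upper limit at least $1-e^{-T}$.

\begin{remark}
Nonuniqueness is the only obstruction. Suppose that $h$ has linear growth, so that a Filippov solution $y^n$ with $y^n(t(n))=x(n)$ exists for all later times \cite{Filippov}. Suppose also that solutions starting in $\Lambda$ are unique in forward time. Then \eqref{track2} holds for these $y^n$. Indeed, by the Gronwall inequality the curves $y^n(t(n)+\cdot)$ are uniformly bounded and uniformly Lipschitz on each interval $[0,T']$. Since $F_h(p)\subset\co(h(U\setminus N))$ whenever $U$ is open and $p\in U$, the identification step above shows that their limit points are Filippov solutions. Along any subsequence on which both $y^n(t(n)+\cdot)$ and $\bar x(t(n)+\cdot)$ converge, the two limits are solutions starting from the same point of $\Lambda$, and so they coincide.
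\end{remark}

\begin{remark}
The paper \cite{BS} also gives a control theoretic treatment of results of \cite{Bianchi} on limiting empirical measures, which we do not reprove. It uses the Filippov theorem to place those measures on the graph of $F_h$, and this follows at once from Lemma \ref{support}. If $(p,q)$ is in the closure of $\{(x(n),h(x(n))):n\ge0\}$, then \eqref{key} gives $q\in\overline{h(B(p,\delta)\setminus N)}$ for all $\delta$ and $N$, so $q\in F_h(p)$. Any weak limit of averages of the Dirac measures at these pairs is supported on that closure.
\end{remark}

\end{document}
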